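\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\act}{\mathcal A}
\newcommand{\obs}{\mathcal O}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Noise Thresholds and Hadamard Graphs\\ in Nested Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested Effects Models (NEMs) infer a graph on perturbed genes from
their noisy effects on many observables. The estimator of Tresch and
Markowetz scores a graph by attaching every observable to the gene
that explains it best. We ask which graph this estimator converges to
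when the number of observables grows and the noise level stays fixed.

For $n$ genes and Gaussian noise of level $\alpha$ we give three
answers. First, whenever a Hadamard matrix of order $n+1$ exists, the
graphs recovered at every noise level are exactly the Hadamard
designs, and under strong noise the estimate is a Hadamard design
whatever the true graph is. The proof extends the recently
established simplex mean width inequality from pure noise to every
signal strength. Second, we find the sharp threshold below which all
graphs are recovered. It is given asymptotically by
$n\,\Phi(-1/(2\alpha))=\lambda_*$, with an explicit constant
$\lambda_*\approx2.17$. Third, for a sparse true graph and fixed
$\alpha$, the estimate gives almost every gene
$(2+o(1))\alpha^2\log n$ parents, so almost all reported edges are
false.
\end{abstract}

\section{Introduction}

A perturbation screen silences the genes of a pathway one at a time
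and records the response of a large number of observables, such as
transcripts. The pathway itself is not observed. Nested Effects Models
reconstruct it by comparing the sets of observables that respond to
the different perturbations \citep{markowetz05,markowetz07}. A model
consists of a graph on the perturbed genes, called \emph{actions}, and
an attachment of each observable to one action.

\citet{tresch08} admitted arbitrary directed graphs and estimated the
graph and the attachments jointly. They proved that the graph is
identified, up to reversals of cycles, when the log likelihood ratios
all have the correct sign. In their simulations on small graphs,
reconstruction was perfect below a noise level of $0.5$ and
deteriorated above it.

\paragraph{More observables do not mean cleaner data}
Correct signs can be secured by replication, but screens typically have
few replicates and thousands of observables. It is therefore natural
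to keep the noise fixed and let the number of observables grow. Do the
reconstruction errors then disappear? If they do not, which graph is
reported instead? To our knowledge these questions have not been
studied for NEMs.

\paragraph{Statistical analysis of hard assignments}
Every observable brings its own nuisance parameter, so consistency
cannot be taken for granted \citep{neyman48}. In mixture models,
maximizing over class labels biases the estimated means
\citep{bryant78}, which converge to the optimum of a population
criterion \citep{pollard81}. \citet{serov26} bound this bias in
Gaussian mixtures at low and high noise, and \citet{balanov26} study
the bias of spherical $k$-means towards its initialization when the
signal is weak. In these works the means are continuous parameters. In
a NEM they are vertices of a cube, so the limit can be exactly right.
The problem is to determine when it is.

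\paragraph{Gaussian maxima}
On pure noise the score of a graph is governed by the expected maximum
of a Gaussian vector. \citet{mulgund26a} proved that, for unit
variances, this expectation is largest for the regular simplex. His
proof uses a product inequality of \citet{milman26}. The equality case
was also obtained by \citet{su26}, and \citet{mulgund26b} strengthened
the comparison to stochastic order. These results concern centered
vectors. A signal gives the coordinates different means, and the
comparison is false for general unequal thresholds
\citep[Remark~2.2]{mulgund26a}. We show that it holds for a signal
drawn from the simplex itself.

\paragraph{Overview of this paper}
Section~\ref{sec:def} defines the limiting score.
Section~\ref{sec:hadamard} characterizes the graphs that are recovered
at every noise level and states the new Gaussian inequality.
Section~\ref{sec:threshold} locates the noise level at which recovery
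first fails, and Section~\ref{sec:edges} counts the false edges that
appear beyond it. The appendix contains the proofs.

\section{Definition of the limiting score}\label{sec:def}

Let $\act$ be a set of $n$ actions and $\obs$ a set of observables. An
\emph{actions graph} is a binary $n\times n$ matrix $\Gamma$ with unit
diagonal. The \emph{parents} of $a$ form the set
$\pa_\Gamma(a)=\{b:\Gamma_{ba}=1\}$, which contains $a$. An observable
attached to $a$ responds exactly to the actions in $\pa_\Gamma(a)$. We
include the \emph{null action} of \citet{tresch08}, whose observables
respond to nothing, and put $m=n+1$.

We call subsets of $\act$ \emph{patterns} and identify them with their
indicator vectors. The patterns of $\Gamma$ are
\[
C(\Gamma)=\{\emptyset\}\cup\{\pa_\Gamma(a):a\in\act\}.
\]
The true graph $\Gamma^*$ is always assumed to have distinct parent
sets, so $C^*=C(\Gamma^*)$ has $m$ elements. A graph with
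$C(\Gamma)=C^*$ arises from $\Gamma^*$ by permuting columns, that is,
by disjoint reversals of cycles \citep[Theorem~3]{tresch08}. No data
can distinguish it from $\Gamma^*$.

\paragraph{Data}
Observables are attached independently and uniformly to the $m$
actions, the null action included. We use the noise model from the
simulations of \citet{tresch08}. An observable with pattern $x$
contributes to the ratio matrix the row
\begin{equation}\label{model}
Y=x-\tfrac12\mathbf 1+\alpha Z,
\end{equation}
where $\alpha>0$ is the \emph{noise level}. Throughout, $Z$ is a
standard Gaussian vector, $\varphi$ and $\Phi$ are the standard normal
density and distribution function, and $\bar\Phi=1-\Phi$. Write $P_x$
and $\E_x$ for the law (\ref{model}) and its expectation, and put
$Y(c)=\sum_{a\in c}Y_a$. Then
\begin{equation}\label{ratio}
dP_x/dP_c=\exp\big((Y(x)-Y(c))/\alpha^2\big).
\end{equation}

\paragraph{Score}
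Up to scale and an additive constant, the log likelihood maximized
over all attachments is
\[
L(\Gamma)=\sum_{s\in\obs}\ \max_{c\in C(\Gamma)}Y_s(c).
\]
The estimate $\hat\Gamma$ maximizes $L$ over all actions graphs. As
$|\obs|\to\infty$, the strong law of large numbers gives
$mL(\Gamma)/|\obs|\to S(C(\Gamma))$, where
\begin{equation}\label{score}
S(C)=\sum_{x\in C^*}\E_x\max_{c\in C}Y(c).
\end{equation}

\begin{defi}
A \emph{limit graph} is an actions graph that maximizes
$S(C(\Gamma))$. The true graph is \emph{recovered} at noise level
$\alpha$ if every limit graph satisfies $C(\Gamma)=C^*$.
\end{defi}

There are finitely many graphs, so almost surely $\hat\Gamma$ is a
limit graph for all large $|\obs|$. This remains true under any fixed
prior that gives every graph positive probability.

\section{Recovery at every noise level}\label{sec:hadamard}

\begin{defi}
An actions graph is a \emph{Hadamard graph} if every action has $m/2$
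parents and any two actions have $m/4$ parents in common.
\end{defi}

Equivalently, the graph has $m$ patterns, any two of which differ in
$m/2$ places. In other words, the vectors $(1,2c-\mathbf 1)$,
$c\in C(\Gamma)$, are the columns of a Hadamard matrix of order $m$.

Every Hadamard matrix yields such a graph. Change signs so that the
first row is $(1,\dots,1)$ and the first column is $(1,-1,\dots,-1)$.
The remaining block has $m/2$ positive entries in each row and column,
so by Hall's theorem its columns can be permuted to make the diagonal
positive. Hadamard matrices exist, for example, when $m$ is a power of
two or $n\equiv3\pmod 4$ is a prime power \citep{paley33}.

\begin{thm}\label{hadamard}
Let $n\ge3$ and suppose that a Hadamard matrix of order $n+1$ exists.
\begin{enumerate}
\item[(a)] Every Hadamard graph is recovered at every noise level.
\item[(b)] There is a finite $\alpha_0(n)$ such that for
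$\alpha>\alpha_0(n)$, whatever the true graph is, every limit graph is
a Hadamard graph.
\end{enumerate}
Hence a graph is recovered at every noise level if and only if it is a
Hadamard graph.
\end{thm}

For $n=3$ the Hadamard graphs are the two directed triangles, which
\citet{tresch08} use to illustrate reversals. Under strong noise,
every pathway on three genes is therefore reported as a feedback loop.
In general no parent set of a Hadamard graph contains another. The
only nested effects models that withstand all noise levels thus have
no nested parent sets at all.

Part (b) is an application of the simplex mean width inequality. Part
(a) requires more. At intermediate noise levels a competing graph can
trade its fit to the signal against its fit to the noise, and the
following inequality controls both at once.

\begin{thm}\label{simplex}
Let $e_1,\dots,e_m\in\R^N$ be orthonormal, and let
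$u_1,\dots,u_m\in\R^N$ be unit vectors with
$\ip{u_j}{e_1+\dots+e_m}=1$ for all $j$. For all $t>0$ and $r\in\R$,
\begin{equation}\label{main}
\prod_{i=1}^mP\Big(\max_j\ip{te_i+Z}{u_j}\le r\Big)
\ \ge\ \Big(\Phi(r-t)\,\Phi(r)^{m-1}\Big)^m .
\end{equation}
Equality holds if and only if $\{u_1,\dots,u_m\}=\{e_1,\dots,e_m\}$.
\end{thm}

The limit $t\to0$ of (\ref{main}) is the inequality of
\citet[Theorem~2.1]{mulgund26a}, and we use his tilting argument. The
new step is a comparison of the $m$ resulting bounds in aggregate. It
works because the one-dimensional potential in his argument has a
third derivative of constant sign.

By a \emph{regular simplex} we mean $m\ge2$ unit vectors with pairwise
inner products $-1/(m-1)$.

\begin{cor}\label{kmeans}
Let $X$ be uniform on a regular simplex
$\{v_1,\dots,v_m\}\subset\R^D$ and independent of $Z$. For every
$\tau>0$, the function
\[
(w_1,\dots,w_m)\ \mapsto\ \E\max_j\ip{\tau X+Z}{w_j}
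\]
of $m$ unit vectors in $\R^D$ is maximal exactly when
$\{w_1,\dots,w_m\}=\{v_1,\dots,v_m\}$.
\end{cor}

Thus spherical $k$-means with $m$ centers has no asymptotic bias on a
simplex mixture, however weak the signal is.

\section{The critical noise level}\label{sec:threshold}

We now ask how much noise can be tolerated by all graphs on $n$
actions. Let
\[
p=\bar\Phi\big(1/(2\alpha)\big)
\]
be the probability that an entry of the ratio matrix has the wrong
sign. The answer depends on $np$, the expected number of sign errors
per observable.

\paragraph{The value of a pattern}
Two patterns are \emph{neighbours} if they differ in exactly one
action. For a nonempty family $B$ of patterns and $c\notin B$, put
\[
\Delta(c\mid B)=S(B\cup\{c\})-S(B).
\]
When $np$ is bounded, this quantity depends asymptotically only on
numbers of neighbours. Let $E_j(\nu)=\int_1^\infty e^{-\nu w}w^{-j}dw$
denote the exponential integrals, with $E_1(0)=\infty$.

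\begin{lem}\label{value}
Let $n\to\infty$ with $np$ bounded. Let $C^*$, $c$ and $B$ depend on
$n$, with $C^*\setminus\{c\}\subseteq B$, $c\notin B$ and $|B|\le2m$.
Suppose that $c$ has $k$ neighbours in $C^*$ and $k_B$ neighbours in
$B$, where $kp\to\mu$ and $k_Bp\to\nu$. Then
\[
\frac{\Delta(c\mid B)}{2\alpha^2}\ \longrightarrow\
\begin{cases}
\mu E_2(\nu)&\text{if $c\notin C^*$ for all $n$,}\\
E_1(\nu)+\mu E_2(\nu)&\text{if $c\in C^*$ for all $n$.}
\end{cases}
\]
\end{lem}

Define
\[
g(\mu)=\mu E_2(\mu),\qquad h(\nu)=E_1(\nu)+\nu E_2(\nu).
\]
In units of $2\alpha^2$, adding a false pattern with about $\mu/p$
true neighbours gains $g(\mu)$. Dropping a true pattern with about
$\nu/p$ true neighbours loses $h(\nu)$. The cheapest exchange that
breaks even defines
\begin{equation}\label{lambda}
\lambda_*=\inf\{\mu+\nu:\ \mu,\nu>0,\ g(\mu)\ge h(\nu)\}.
\end{equation}
Numerically $\lambda_*\approx2.17$, attained near $\mu=0.34$,
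$\nu=1.83$. The proofs do not use these values.

\begin{thm}\label{threshold}
Let $n\to\infty$ and $\alpha=\alpha(n)$.
\begin{enumerate}
\item[(a)] If $\limsup np<\lambda_*$, then for large $n$ every true
graph is recovered.
\item[(b)] If $np\to\lambda\in(\lambda_*,\infty)$, then for large $n$
there is an acyclic, transitively closed true graph whose limiting
score strictly increases when one false edge is inserted.
\end{enumerate}
Consequently, the infimum $\alpha_n$ of the noise levels at which some
graph on $n$ actions is not recovered satisfies
\begin{equation}\label{expansion}
\frac1{4\alpha_n^2}=2\log n-\log\log n-\log(4\pi\lambda_*^2)+o(1).
\end{equation}
\end{thm}

\paragraph{The first graphs to fail}
The example in (b) is a familiar motif. One regulator controls many
targets, and a second regulator controls about one sixth of them. The
two regulators are unconnected, but the score prefers an edge from the
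second to the first.

\section{Spurious edges}\label{sec:edges}

Since $\alpha_n\to0$, any fixed noise level lies far above the
threshold when $n$ is large. For sparse true graphs, the number of
parents in the estimate is then determined by the noise alone.

\begin{thm}\label{degree}
Let $n\to\infty$ and put $d_*=2\alpha^2\log n$. Suppose that
$d_*\to\infty$, that $d_*=n^{o(1)}$, and that the largest parent set
of the true graph has size $o(d_*)$. Fix $0<\epsilon\le1/2$ and put
$\eta=\epsilon^2/60$. For large $n$, in every limit graph $\Gamma$ all
but at most $3n^{1-\eta}$ actions $a$ satisfy
\begin{equation}\label{good}
(1-\epsilon)d_*\ \le\ |\pa_\Gamma(a)|\ \le\ (1+\epsilon)d_* .
\end{equation}
\end{thm}

The hypotheses hold for every fixed $\alpha>0$ if the true parent sets
have bounded size. A limit graph has at least $(1-o(1))nd_*$ edges,
while the true graph and its reversals have $o(nd_*)$. So the
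proportion of false edges tends to one, even with an unlimited number
of observables.

\section{Discussion}

We have described the limit of the joint estimator of graph and
attachments at low, intermediate and high noise. Identifiability does
not protect against the errors found here, and they persist under
exhaustive search.

\paragraph{Feature selection and regularization}
All our results include the null action, so this form of feature
selection does not prevent false edges. \citet{tresch08} also subtract
a constant $\delta$ from the ratio matrix. This changes the score per
observable by at most $n\delta$. For fixed $\delta$, the proof of
Theorem~\ref{hadamard}(b) therefore still applies, with a larger
$\alpha_0$.

\paragraph{Summing over attachments}
The bias disappears if attachments are integrated out, as in
\citet{markowetz05}. The score becomes
$\sum_s\log\sum_a\exp(Y_s(\pa_\Gamma(a))/\alpha^2)$, where the inner
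sum includes the null action. Up to a constant this is the log
likelihood of a Gaussian mixture. Such mixtures are identifiable
\citep{yakowitz68}, so the usual Kullback--Leibler argument gives
consistency at every known noise level. Inserting or deleting an edge
changes one inner summand per observable, so an update still takes
$O(|\obs|)$ operations.

\paragraph{Scope of the results}
We assumed Gaussian noise and uniform attachments, and we searched over
all actions graphs. Theorems~\ref{threshold} and~\ref{degree} are
asymptotic in $n$ and give no numerical prediction for four or five
genes. Theorem~\ref{hadamard} applies from $n=3$ on, but we have not
determined the growth of $\alpha_0(n)$. When no Hadamard matrix of
order $n+1$ exists, it remains open which graphs, if any, are
recovered at every noise level.

\appendix
\section*{Appendix: Proofs of Theorems}
\setcounter{section}{1}
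\setcounter{equation}{0}

\paragraph{Results used from the literature}
\begin{enumerate}
\item[(F1)] Let $(X_1,\dots,X_m)$ be a centered, possibly degenerate
Gaussian vector with unit variances. Let $f_j:\R\to[0,\infty)$ be
bounded and log-concave, with $\E f_j(X_j)>0$ and $\E X_jf_j(X_j)=0$.
Then $\E\prod_jf_j(X_j)\ge\prod_j\E f_j(X_j)$. This is a case of
\citet[Theorem~1.10]{milman26}, stated and proved in this form by
\citet[Lemma~4.1]{mulgund26a}.
\item[(F2)] Among unit vectors $w_1,\dots,w_m\in\R^{m-1}$, the
quantity $\E\max_j\ip Z{w_j}$ is maximal exactly for regular simplices
\citep[Corollary~2.7]{mulgund26a}; see also \citet{su26}.
\item[(F3)] The function $\rho=\varphi/\Phi$ satisfies $-1<\rho'<0$
and $\rho''>0$ on $\R$ \citep{sampford53}.
\end{enumerate}

Following \citet[Proposition~5.3]{mulgund26a}, put $H(w)=w+\rho(w)$.
This is an increasing bijection from $\R$ onto $(0,\infty)$, and
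\begin{equation}\label{potential}
I(H(w))=-\log\Phi(w)-\tfrac12\rho(w)^2
\end{equation}
defines a decreasing bijection $I$ of $(0,\infty)$ onto itself.
Differentiating (\ref{potential}) and using (F3), we get
\begin{equation}\label{derivatives}
I'\circ H=-\rho,\qquad I''\circ H=\frac1{H'}-1>0,\qquad
I'''\circ H=-\frac{\rho''}{(H')^3}<0 .
\end{equation}
The next lemma is Mulgund's tilting argument, written for an arbitrary
mean.

\begin{lem}\label{tilt}
Let $u_1,\dots,u_m\in\R^N$ be unit vectors and let
$K=\{y:\ip y{u_j}\le r\text{ for all }j\}$. For every $x\in\R^N$ and
every interior point $z$ of $K$,
\[
-\log P(x+Z\in K)\ \le\ \Psi(z):=\tfrac12|z-x|^2+\sum_jI(r-\ip z{u_j}).
\]
\end{lem}

\begin{proof}
The function $\Psi$ tends to infinity at the boundary of $K$ and at
infinity. It suffices to treat a point $z$ at which it is minimal.
Write $r-\ip z{u_j}=H(w_j)$ and $\rho_j=\rho(w_j)$. By
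(\ref{derivatives}), the condition $\nabla\Psi(z)=0$ reads
$x-z=\sum_j\rho_ju_j$.

Let $X_j=\ip Z{u_j}$ and $f_j(y)=e^{\rho_jy}\,1\{y\le H(w_j)\}$. These
functions are bounded and log-concave. Completing the square gives
\begin{align*}
\E f_j(X_j)&=e^{\rho_j^2/2}\Phi(w_j)=e^{-I(H(w_j))},\\
\E X_jf_j(X_j)&=e^{\rho_j^2/2}\big(\rho_j\Phi(w_j)-\varphi(w_j)\big)=0 .
\end{align*}
A Gaussian change of measure and (F1) now yield
\begin{align*}
P(x+Z\in K)&=e^{-|x-z|^2/2}\,\E\big[e^{\ip{x-z}Z}1\{z+Z\in K\}\big]\\
&=e^{-|x-z|^2/2}\,\E\prod_jf_j(X_j)\ \ge\ e^{-\Psi(z)}.\qedhere
\end{align*}
\end{proof}

\paragraph{Theorem~\ref{simplex}}
\emph{Inequality (\ref{main}) holds, with equality exactly when the
$u_j$ are a permutation of the $e_i$.}

\begin{proof}
Let $P_i$ be the $i$-th factor in (\ref{main}). Put $e=\sum_ie_i$,
$b=H(r)-H(r-t)>0$, and
\[
z_i=te_i-\rho(r-t)e_i-\rho(r)(e-e_i)=be_i-\rho(r)e .
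\]
The numbers $v_{ij}=\ip{e_i}{u_j}$ satisfy
\begin{equation}\label{moments}
v_{ij}\le1,\qquad\sum_iv_{ij}=1,\qquad\sum_iv_{ij}^2\le1 .
\end{equation}
Hence $r-\ip{z_i}{u_j}=H(r)-bv_{ij}\ge H(r-t)>0$, and
Lemma~\ref{tilt} applies with $x=te_i$ and $z=z_i$. Writing
$\psi(v)=I(H(r)-bv)$ for $v\le1$, we obtain
\begin{equation}\label{single}
-\log P_i\ \le\ \tfrac12\rho(r-t)^2+\tfrac{m-1}2\rho(r)^2+\sum_j\psi(v_{ij}).
\end{equation}

By (\ref{derivatives}), $\psi''$ is positive and strictly increasing.
Put $\kappa=\psi(1)-\psi(0)-\psi'(0)>0$. For $v\le1$, Taylor's formula
gives
\[
\psi(v)-\psi(0)-\psi'(0)v=v^2\int_0^1(1-y)\,\psi''(yv)\,dy\ \le\ \kappa v^2,
\]
with equality only for $v\in\{0,1\}$. By (\ref{moments}), for every
$j$,
\[
\sum_i\psi(v_{ij})\ \le\ m\psi(0)+\psi'(0)+\kappa=(m-1)\psi(0)+\psi(1).
\]
Here $\psi(0)=I(H(r))$ and $\psi(1)=I(H(r-t))$. Summing (\ref{single})
over $i$ and using (\ref{potential}), we get
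\[
-\sum_i\log P_i\ \le\ -m\big(\log\Phi(r-t)+(m-1)\log\Phi(r)\big),
\]
which is (\ref{main}).

Equality forces all $v_{ij}$ into $\{0,1\}$, so every $u_j$ is one of
the $e_i$. If exactly $k$ distinct $e_i$ occur, then
$\prod_iP_i=(\Phi(r-t)\Phi(r)^{m-1})^k$. Thus equality holds precisely
when $k=m$.
\end{proof}

\paragraph{Corollary~\ref{kmeans}}
\emph{For $\tau>0$, the true simplex is the unique maximizer of
$\E\max_j\ip{\tau X+Z}{w_j}$.}

\begin{proof}
Put $\beta=\sqrt{1-1/m}$, $t=\tau/\beta$, $e_i=(m^{-1/2},\beta v_i)$
and $u_j=(m^{-1/2},\beta w_j)$. The $e_i$ are orthonormal with sum
$(\sqrt m,0)$, so Theorem~\ref{simplex} applies. With an independent
standard normal variable $Z_0$,
\begin{equation}\label{lift}
\max_j\ip{te_i+(Z_0,Z)}{u_j}
=\frac tm+\frac{Z_0}{\sqrt m}+\beta\max_j\ip{\tau v_i+Z}{w_j}.
\end{equation}
Choose $i$ uniformly at random. The distribution function of
(\ref{lift}) at $r$ is then
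$\frac1m\sum_iP_i\ge(\prod_iP_i)^{1/m}$. It equals
$\Phi(r-t)\Phi(r)^{m-1}$ if $\{w_j\}=\{v_i\}$. Otherwise it is
strictly larger for every $r$, so the expectation of (\ref{lift}) is
strictly smaller.
\end{proof}

\paragraph{Theorem~\ref{hadamard}}
\emph{Hadamard graphs are recovered at every noise level. If they
exist, they are the only possible limit graphs for large $\alpha$.}

\begin{proof}
Map a pattern $c$ to the unit vector
$\tilde c=(2c-\mathbf 1)/\sqrt n$. Then
$\ip{\tilde c}{\tilde c'}=1-2|c\,\triangle\,c'|/n$. So $\Gamma$ is a
Hadamard graph if and only if its $m$ patterns, listed with
multiplicity, map to a regular simplex in $\R^n$. Moreover,
\begin{equation}\label{affine}
Y(c)=\tfrac{\sqrt n}2\ip Y{\tilde c}+\tfrac12Y(\act),
\end{equation}
and the last term does not depend on $c$.

(a) Under $P_x$ we have $Y/\alpha=\tau\tilde x+Z$ with
$\tau=\sqrt n/(2\alpha)$. By (\ref{affine}), $S$ is an increasing
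affine function of the objective in Corollary~\ref{kmeans}. Hence
$C^*$ is its only maximizer.

(b) Let $\omega(\Gamma)=\E\max_{c\in C(\Gamma)}\ip Zc$. By (F2) and
the identity (\ref{affine}) for $Z$, the maximizers of $\omega$ are
exactly the Hadamard graphs. There are finitely many graphs, so all
others fall short of the maximum by at least some $\gamma_n>0$. Since
$|Y(c)-\alpha\ip Zc|\le n/2$ under every $P_x$,
\[
|S(C(\Gamma))/m-\alpha\,\omega(\Gamma)|\le n/2
\]
for every true graph. We may take $\alpha_0(n)=n/\gamma_n$.
\end{proof}

\paragraph{Lemma~\ref{value}}
\emph{The limit of $\Delta(c\mid B)/(2\alpha^2)$ is $\mu E_2(\nu)$,
with an additional term $E_1(\nu)$ if $c\in C^*$.}

\begin{proof}
Put $\xi=1/(2\alpha)$. Then $p=\bar\Phi(\xi)$ and $\xi\to\infty$. For
$b\in B$ let $T_b=(Y(c)-Y(b))/(2\alpha^2)$, so that
\begin{equation}\label{layer}
\frac{\Delta(c\mid B)}{2\alpha^2}
=\sum_{x\in C^*}\int_0^\infty P_x(T_b>v\text{ for all }b\in B)\,dv .
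\end{equation}
If $|b\,\triangle\,c|=d$, then $T_b$ is normal with variance $d\xi^2$.
Its mean is $d\xi^2$ under $P_c$ and $-d\xi^2$ under $P_b$. From
$\bar\Phi(y+y')\le\bar\Phi(y)e^{-yy'}$ for $y,y'\ge0$ we get
\begin{equation}\label{tail}
P_b(T_b>v)\le\bar\Phi(\sqrt d\,\xi)\,e^{-v}\qquad(v\ge0).
\end{equation}
Therefore the patterns $x$ at distance at least two from $c$
contribute at most $m\bar\Phi(\sqrt2\,\xi)=o(mp)=o(1)$ to
(\ref{layer}).

Fix $v\ge0$. Let $A_v$ be the event that $T_b>v$ for all neighbours
$b\in B$ of $c$. Let $A'_v$ be the event that $T_b\le v$ for some
other $b\in B$. The event in (\ref{layer}) is $A_v\setminus A'_v$, and
\[
P_c(A'_v)\le2m\bar\Phi(\sqrt2\,\xi-v/\xi)\to0 .
\]
For distinct neighbours $b$, the variables $T_b$ depend on distinct
coordinates of $Y$. Also $\bar\Phi(\xi\pm v/\xi)\sim pe^{\mp v}$.
Writing $\sum'$ for a sum over the $k$ neighbours $x\in C^*$ of $c$,
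we find
\begin{align*}
P_c(A_v)&=\Phi(\xi-v/\xi)^{k_B}\ \to\ e^{-\nu e^v},\\
\sum\nolimits'P_x(A_v)&=k\,\bar\Phi(\xi+v/\xi)\,\Phi(\xi-v/\xi)^{k_B-1}
\ \to\ \mu e^{-v}e^{-\nu e^v}.
\end{align*}

We check that removing $A'_v$ does not change the second limit. By
(\ref{ratio}), $dP_x/dP_c=e^{-2T_x}$. Under $P_c$, the terms of
$V=\sum'e^{-2T_x}1\{T_x>0\}$ are independent, lie in $[0,1]$ and have
mean $p$. By the Cauchy--Schwarz inequality,
\[
\sum\nolimits'P_x(A_v\cap A'_v)\le\E_c[V1_{A'_v}]
\le\big((kp)^2+kp\big)^{1/2}P_c(A'_v)^{1/2}\to0 .
\]
By (\ref{tail}) and dominated convergence, the contribution of the
neighbours to (\ref{layer}) tends to
$\int_0^\infty\mu e^{-v}e^{-\nu e^v}dv=\mu E_2(\nu)$.

If $c\in C^*$, there remains the term $x=c$, whose integrand tends to
$e^{-\nu e^v}$. For $\nu=0$ the integral tends to infinity by Fatou's
lemma. For $\nu>0$, note that $P_c(A_v)$ is log-concave in $v$. It is
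therefore at most $(P_c(A_1)/P_c(A_0))^v$ for $v\ge1$, and this ratio
tends to $e^{-\nu(e-1)}<1$. Dominated convergence gives the limit
$E_1(\nu)$.
\end{proof}

\paragraph{Theorem~\ref{threshold}}
\emph{All graphs are recovered if $\limsup np<\lambda_*$, and some
graph is not if $np\to\lambda\in(\lambda_*,\infty)$.}

\begin{proof}
(a) Suppose the claim fails. Along a subsequence we then have
$np\le\lambda$ for a fixed $\lambda\in(0,\lambda_*)$, together with
families $C\ne C^*$ such that $|C|\le m$ and $S(C)\ge S(C^*)$. Put
$C^-=C^*\setminus C$, $C^+=C\setminus C^*$ and $U=C\cup C^*$. Then
$C^-\ne\emptyset$ and $|C^+|\le|C^-|$. Since $\Delta(c\mid B)$
decreases as $B$ grows,
\begin{equation}\label{exchange}
\sum_{c\in C^-}\Delta(c\mid U\setminus\{c\})
\le S(U)-S(C)\le S(U)-S(C^*)
\le\sum_{c'\in C^+}\Delta(c'\mid C^*).
\end{equation}
Divide by $2\alpha^2$, and call the terms on the left \emph{losses}
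and those on the right \emph{gains}.

We first show that $|C^-|$ is bounded. Call $c\in C^-$ \emph{crowded}
if it has more than $1/(5p)$ neighbours in $U$. Any number of
neighbours, multiplied by $p$, lies in $[0,\lambda]$. Applying
Lemma~\ref{value} along subsequences therefore gives the following
bounds, uniformly for large $n$:
\begin{itemize}
\item every gain is at most $1/2$, because
$g(\mu)\le\mu e^{-\mu}\le1/e$;
\item every loss is positive, because $E_1(\lambda)>0$;
\item the loss of an uncrowded pattern is at least $1$, because
$E_1(1/5)>1$.
\end{itemize}
Two distinct patterns have at most two common neighbours. So $j$
crowded patterns have at least $jn/(5\lambda)-j(j-1)$ distinct
neighbours in $U$. For $j=\lfloor10\lambda\rfloor+1$ and large $n$,
this exceeds $2m\ge|U|$. Hence at most $10\lambda$ patterns are
crowded. Now (\ref{exchange}) gives $|C^-|-10\lambda\le|C^-|/2$, and
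so $|C^+|\le|C^-|\le20\lambda$.

By (\ref{exchange}) again, $C^+$ is nonempty, and there are
$c\in C^-$ and $c'\in C^+$ such that the loss of $c$ is at most the
gain of $c'$. Let them have $k$ and $k'$ neighbours in $C^*$. Then
$k+k'\le m+2$. Along a further subsequence $kp\to\nu$ and $k'p\to\mu$,
with $\mu+\nu\le\lambda$. The pattern $c$ has $k+O(1)$ neighbours in
$U$, so Lemma~\ref{value} gives $h(\nu)\le g(\mu)$. In particular
$\mu,\nu>0$. This contradicts (\ref{lambda}).

(b) From $E_2(\nu)=e^{-\nu}-\nu E_1(\nu)$ and the standard bound
$E_1(\nu)>e^{-\nu}/(\nu+1)$ we obtain
\[
h'(\nu)=(1-1/\nu)e^{-\nu}-2\nu E_1(\nu)<0 .
\]
Hence there are $\mu,\nu>0$ with $\mu+\nu=\lambda$ and
$g(\mu)>h(\nu)$. Take two actions $u,w$ with parent sets $\{u\}$ and
$\{w\}$. Give $\lfloor\mu/p\rfloor$ other actions $a$ the parents
$\{u,w,a\}$, and give each remaining action $a$ the parents $\{u,a\}$.
This graph is acyclic and transitively closed.

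Inserting the edge $w\to u$ replaces the pattern $c=\{u\}$ by
$c'=\{u,w\}$. These patterns have $(\nu+o(1))/p$ and $(\mu+o(1))/p$
neighbours in $C^*$, respectively. By Lemma~\ref{value}, the score
changes by
\[
\Delta(c'\mid C^*)-\Delta\big(c\mid(C^*\cup\{c'\})\setminus\{c\}\big)
=2\alpha^2\big(g(\mu)-h(\nu)+o(1)\big)>0 .
\]

Parts (a) and (b) apply to arbitrary sequences of noise levels, so
$n\bar\Phi(1/(2\alpha_n))\to\lambda_*$. Formula (\ref{expansion})
follows from $\bar\Phi(\xi)\sim\varphi(\xi)/\xi$.
\end{proof}

\paragraph{Theorem~\ref{degree}}
\emph{For large $n$, at most $3n^{1-\eta}$ actions of a limit graph
violate (\ref{good}).}

\begin{proof}
Put $\ell=\log n$ and $k=\lceil n^{1-\eta}\rceil$. Suppose that $2k$
actions violate (\ref{good}) in a graph $\Gamma$. We give them new
parent sets and show that the score increases. Half of the new sets
make the old ones almost dispensable, and the other half provide the
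gain. All estimates below hold for large $n$, uniformly in $\Gamma$.

Draw $x$ uniformly from $C^*$ and $Y$ from $P_x$. Define
\[
W(c)=Y(c)/\alpha^2,\qquad W_0(c)=W(c)-|x\cap c|/\alpha^2,\qquad
M=\max_{c\in C(\Gamma)}W(c).
\]
Then $S(C(\Gamma))=m\alpha^2\,\E M$. The variable $W_0(c)$ is normal
with variance $\sigma_c^2=|c|/\alpha^2=2\ell|c|/d_*$ and mean
$-\sigma_c^2/2$. By sparsity, $0\le W(c)-W_0(c)\le o(\ell)$ uniformly
in $x$ and $c$. Since $\E e^{W_0(c)}=1$, Jensen's inequality gives
\begin{equation}\label{upper}
\E M\le\log\sum_{c\in C(\Gamma)}\E e^{W(c)}\le(1+o(1))\ell .
\end{equation}

Let $J=\max_a|W_0(\{a\})|$. Then
$J\le\ell/d_*+\sqrt{2\ell/d_*}\,\max_a|Z_a|$. As $d_*\to\infty$, we
have $\E J=o(\ell)$ and $P(J>\eta\ell)\le n^{-3}$. For every pattern
$c$ and action $a$,
\begin{equation}\label{diagonal}
W(c\cup\{a\})\ge W_0(c)-J .
\end{equation}

Put $d=\lceil d_*\rceil$ and choose a prime $q\in[n/(3d),n/d]$, so
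that $q=n^{1-o(1)}>d$. Identify $dq$ of the actions with
$\{1,\dots,d\}\times\mathbb F_q$. The graphs of affine functions are
$q^2$ patterns of size $d$, which we call \emph{lines}. Two lines
share at most one action, and the $q$ constant lines are disjoint. For
a line $c$ we have $\sigma_c^2=(2+o(1))\ell$.

\emph{Step 1: the loss.} Let $\mathcal K_0$ consist of $k$ disjoint
lines, and put
\[
Q=\Big(\max_{c\in\mathcal K_0}W_0(c)-J\Big)_+ .
\]
The $k$ variables $W_0(c)$ are independent. Each exceeds
$(1-2\eta)\ell$ with probability $n^{-(1-\eta)^2+o(1)}$. Hence
\[
P\big(Q<(1-3\eta)\ell\big)\le\exp(-n^{\eta/2})+n^{-3}\le2n^{-3}.
\]
Use $W\le W_0+\eta\ell$ and $y_+\le e^{\beta y}/\beta$ for $\beta>0$.
For any pattern $c$ this gives
\[
\E(W(c)-Q)_+\le\frac1\beta
\exp\Big(\tfrac12\sigma_c^2\beta(\beta-1)-\beta(1-4\eta)\ell\Big)+2\ell n^{-3}.
\]
If $|c|>(1+\epsilon)d_*$, take $\beta=1-\epsilon/2$. If
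$|c|<(1-\epsilon)d_*$, take $\beta=1+\epsilon/2$. In both cases the
exponent is at most
\[
-\big(1+\epsilon^2/4-\epsilon^3/4-5\eta\big)\ell\le-(1+5\eta/2)\ell .
\]
So every parent set $c$ that violates (\ref{good}) satisfies
\begin{equation}\label{loss}
\E(W(c)-Q)_+\le n^{-1-2\eta}.
\end{equation}

\emph{Step 2: the gain.} For a family $\mathcal K$ of lines put
$G_{\mathcal K}=\max_{c\in\mathcal K}W_0(c)-J$. Let $\mathcal L$
consist of $\lceil n^{1+\eta}\rceil$ lines. For distinct lines,
$W_0(c)-W_0(c')$ has mean zero and variance at least
$2(d-1)/\alpha^2$. The Sudakov--Fernique inequality, applied against
independent normal variables of variance $(d-1)/\alpha^2$, yields
\[
\E G_{\mathcal L}\ge\big(2\sqrt{1+\eta}-1-o(1)\big)\ell .
\]
Together with (\ref{upper}), this gives $\E(G_{\mathcal L}-M)_+\ge1$.
A uniformly random $k$-subset of $\mathcal L$ contains the maximizing
line with probability $k/|\mathcal L|$. Therefore some fixed
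$k$-subset $\mathcal K_1$ satisfies
\begin{equation}\label{gain}
\E(G_{\mathcal K_1}-M)_+\ge k/|\mathcal L|\ge\tfrac12kn^{-1-\eta}.
\end{equation}

\emph{Step 3: the exchange.} Let $c_1,\dots,c_{2k}$ be the old parent
sets of the $2k$ actions. Assign the lines of $\mathcal K_0$ to $k$ of
these actions and the lines of $\mathcal K_1$ to the others. An action
$a$ with line $c$ receives the parent set $c\cup\{a\}$, so the result
is an actions graph. Let $M'$ be its maximum of $W$.

By (\ref{diagonal}) and the presence of the null action, $M'\ge Q$ and
$M'\ge G_{\mathcal K_1}$. Also $M'\ge W(c)$ for every retained pattern
$c$. It follows that
\[
M'\ \ge\ \max(M,G_{\mathcal K_1})-\sum_{i=1}^{2k}(W(c_i)-Q)_+ .
\]
By (\ref{loss}) and (\ref{gain}),
$\E M'-\E M\ge\frac12kn^{-1-\eta}-2kn^{-1-2\eta}>0$. Hence $\Gamma$ is
not a limit graph. Since $2k\le3n^{1-\eta}$, the theorem follows.
\end{proof}

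\end{document}
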